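# Counting Fractional Salesmen: The Number and Typical Shape of the Vertices of the Subtour Elimination Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact integrality gaps for small instances of the Traveling Salesman Problem are computed by listing the vertices of the subtour elimination polytope, or only its half-integer vertices. We determine how these lists grow and what they mostly contain. Up to a factor exponential in the number $n$ of nodes, the asymmetric polytope has $(n!)^3$ vertices and the symmetric polytope has $(n!)^2$. Vertices with bounded denominators account for only $(n!)^2$ and $(n!)^{3/2}$ of them. Almost every vertex lies within $\ell_1$-distance $O(n/\log n)$ of a tour, yet has a support of nearly maximum size and a denominator $\Omega(n)$. For the asymmetric polytope we also prove that the number of non-isomorphic pure half-integer vertices is $(\kappa+o(1))(n-1)!$, with an explicit constant $\kappa\approx0.0815$, and that almost all half-integer vertices have integrality gap $1+O(1/\log n)$.

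# 1 Introduction

The subtour elimination relaxation of Dantzig, Fulkerson, and Johnson [9] is the standard lower bound for the Traveling Salesman Problem, in both its symmetric (STSP) and asymmetric (ATSP) versions. For the metric ATSP, its integrality gap is at least 2 [7, 11]. It is also bounded by a constant [20], recently lowered to about 12.26 [13].

For a fixed number $n$ of nodes, the gap can be computed by solving one linear program for each vertex of the relaxation. This was done for small symmetric instances in [1, 5], and for asymmetric instances with $n\le7$ in [4, 11]. Beyond that size, exhaustive asymmetric computations have been restricted to half-integer vertices. Sosso, Bernardelli, and Gualandi [19] reached $n=12$ by generating pairs of cycle covers and testing their extremality combinatorially. Their data suggest that half-integer vertices grow in number much as pairs of cycle covers do, and they propose to treat larger denominators next.

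For general $n$, the known results describe extreme cases. A vertex has at most $2n-3$ nonzero components in the symmetric case [6] and at most $3n-4$ in the asymmetric case [12], and denominators can be exponentially large [17]. We know of no earlier determination of the order of growth of the number of vertices. The support bounds do not settle it, because many vertices can share a support and many supports carry no vertex. The analogous question for tristochastic arrays is studied in [16].

This work asks how many vertices there are, what share of them an enumeration with bounded denominators reaches, and what a typical vertex looks like.

*Our contributions.* We prove the following orders of growth, each up to a factor between $C^{-n}$ and $C^n$ (Theorems 1 and 2).

| | tours | denominator at most $\alpha$, for fixed $\alpha\ge2$ | all vertices |
|---|---|---|---|
| ATSP | $n!$ | $(n!)^2$ | $(n!)^3$ |
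| STSP | $n!$ | $(n!)^{3/2}$ | $(n!)^2$ |

The lower bound for all vertices comes from faces that are products of transportation polytopes. The upper bound comes from an encoding of vertices, which also shows that a typical vertex is close to a tour and has linearly many nonzero components of size $O(1/n)$ (Theorem 3). For the sequence computed in [19] we obtain exact asymptotics (Theorem 4). Finally, almost all half-integer ATSP vertices have a gap tending to 1 (Theorem 5), although half-integer points also give the lower bound of 2. None of these results changes the worst-case bounds on the gap.

*Outline.* Section 2 collects the structural facts about vertices. Section 3 generates many vertices, and Section 4 proves the matching upper bounds and describes the typical vertex. Section 5 treats half-integer vertices. Three probabilistic lemmas are proved in Appendix A.

# 2 Subtour polytopes and vertex characterization

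## 2.1 The two polytopes

Let $V$ be a set of $n$ nodes. The asymmetric and symmetric polytopes are defined on the arcs of the complete digraph and on the edges of the complete graph, respectively:

$$
\begin{aligned}
\mathfrak P^n&=\{x\ge0 \mid x(\delta^+(v))=x(\delta^-(v))=1\ \ \forall v,\quad x(\delta^+(S))\ge1\ \ \forall\, \emptyset\ne S\subsetneq V\},\\
\mathfrak P^n_{\rm sym}&=\{x\ge0 \mid x(\delta(v))=2\ \ \forall v,\quad x(\delta(S))\ge2\ \ \forall\, \emptyset\ne S\subsetneq V\}.
\end{aligned}
$$

Their vertex sets are $\mathfrak X^n$ and $\mathfrak X^n_{\rm sym}$. The *denominator* of a vertex $x$ is the least positive integer $\alpha$ for which $\alpha x$ is integral. The set $\mathfrak X^n_2$ consists of the half-integer vertices of $\mathfrak P^n$. Such a vertex is *pure* if its components lie in $\{0,1/2\}$.

A cost vector $c\ge0$ is *metric* if it satisfies the triangle inequality, and $\mathrm{ATSP}(c)$ is the cost of a cheapest tour. The *integrality gap of a vertex* $x$ is the supremum of $\mathrm{ATSP}(c)/(c\cdot x)$ over the metric $c\neq0$ for which $x$ is optimal in $\mathfrak P^n$.

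Call an arc or edge of value 1 a *unit* arc or edge. Contracting $uv$ maps the face $x_{uv}=1$ of $\mathfrak P^n$ isomorphically onto $\mathfrak P^{n-1}$. Indeed, on this face the other arcs leaving $u$ or entering $v$ vanish, so does $vu$, and every cut separating $u$ from $v$ is satisfied. In particular, $|\mathfrak X^n|$ is nondecreasing.

Throughout, $n$ is large and $C$ denotes an absolute constant that may change from line to line.

## 2.2 Structure of vertices

We treat both polytopes together, saying "arc" also for an edge. In the asymmetric case, put $\delta(S)=\delta^+(S)\cup\delta^-(S)$. Let $x$ be a vertex with support $E$, and let $E[S]$ be the set of arcs of $E$ inside $S$. In both cases
$$x(\delta(S))=2|S|-2x(E[S])\ge2 ,$$
and $S$ is *tight* when equality holds. Fix a node $r$. We use the standard uncrossing lemma [8, 12].

**Lemma 1.** *There is a laminar family $\mathcal L$ of tight subsets of $V\setminus\{r\}$, containing $V\setminus\{r\}$ and all its singletons, such that $x$ is the only vector supported on $E$ that satisfies the degree equations and $x(E[S])=|S|-1$ for all $S\in\mathcal L$.*

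Each non-singleton $S\in\mathcal L$ is partitioned into $q_S\ge2$ children. The *piece* $E_S$ is the set of arcs of $E$ that join two different children of $S$. The equations of $\mathcal L$ are equivalent to the equations $x(E_S)=q_S-1$, and
$$\sum_S(q_S-1)=n-2. \tag{1}$$
A piece is *rich* if $|E_S|\ge q_S$. Any other piece consists of $q_S-1$ unit arcs. Let $t$ be the number of pieces and $t'$ the number of rich pieces, so that $t'\le t\le n-2$.

**Lemma 2.**

*i. In the asymmetric case $|E|\le2n+t'$. In the symmetric case $|E|\le n+t$ and $|E|\le 3n/2+t'$.*

*ii. Ignoring directions, $E$ contains a spanning tree $T$ of $V\setminus\{r\}$ such that each $T\cap E_S$ is a spanning tree on the children of $S$, and $\sum_{e\in T}\log_2(1/x_e)\le3n$.*

*Proof.* (i) A linear system that determines $x$ on $E$ has at least $|E|$ equations. This gives $|E|\le n+t$ in the symmetric case.

In the asymmetric case, a unit arc is the only arc of $E$ leaving its tail. The equation of a piece that is not rich is therefore a sum of degree equations, and can be dropped.

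For the last bound we may assume that $x$ is not a tour. Its $g$ unit edges then form $p\le n/2$ disjoint paths, with $g-p$ interior nodes. The vertex is determined by the $g$ equations $x_e=1$, the degree equations at the other $n-g+p$ nodes, and the equations of the rich pieces. Hence $|E|\le n+p+t'$.

(ii) By Edmonds' description of the spanning tree polytope [10], the restriction of $x$ to $V\setminus\{r\}$ is the expectation of a random spanning tree $T$. Every tree in this distribution has exactly $|S|-1$ arcs inside each $S\in\mathcal L$, which gives the first property. The expectation of $\sum_{e\in T}\log_2(1/x_e)$ is at most $\sum_{e\in E}x_e\log_2(1/x_e)\le|E|\le3n$. □

## 2.3 Structure of half-integer solutions

Let $\mathcal D_n$ be the set of digraphs on $V$ with all in-degrees and out-degrees equal to 2, where loops are allowed and parallel arcs are not. Every pure half-integer vertex equals $\frac12\chi^G$ for some loopless $G\in\mathcal D_n$.

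Let $\Gamma(G)$ be the bipartite graph on $V$ and a copy $V'$ that has an edge $uv'$ for each arc $uv$. It is a disjoint union of cycles, of lengths $2\ell_1,\dots,2\ell_k$ with $\ell_i\ge2$. The two perfect matchings of each cycle are the dual *circuits* of [19].

A vector supported on $G$ satisfies the homogeneous degree equations exactly when, for each $i$, it takes some value $z_i$ on one circuit of the $i$th cycle and $-z_i$ on the other. Each directed 2-cycle of $G$ gives an equation $\pm z_i\pm z_j=0$, stating that the values on its two arcs sum to zero.

**Definition 1** (Plain and locked digraphs)**.** A digraph $G\in\mathcal D_n$ is *plain* if at least three arcs leave every set $S$ with $3\le|S|\le n-3$. It is *locked* if it has no loops, its 2-cycles are node-disjoint, and their equations force $z=0$.

The next lemma is the extremality test of [19], specialized to plain digraphs.

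**Lemma 3.** *If $G$ is plain, then $\frac12\chi^G\in\mathfrak X^n$ if and only if $G$ is locked.*

*Proof.* Both conditions fail if $G$ has a loop, so assume it has none. At least two arcs leave each pair of nodes, with equality exactly for 2-cycles. Thus $\frac12\chi^G$ is feasible, and up to complementation its tight sets are the singletons and the 2-cycles. Two 2-cycles sharing a node would span three nodes left by at most two arcs, so the 2-cycles are disjoint. A feasible point is a vertex exactly when no nonzero perturbation preserves its active constraints. □

# 3 Vertex generation

## 3.1 A product of transportation polytopes

Let $\mathfrak T(p,q)$ be the polytope of nonnegative $p\times q$ matrices with row sums $1/p$ and column sums $1/q$. Arrange the nodes in a sequence
$$u_0,\ B_1,\ u_1,\ B_2,\ \dots,\ u_{b-1},\ B_b,\ u_b,$$
where the $u_j$ are single nodes and $B_j$ is a block of $p_j\ge3$ nodes. Put $B_0=\{u_0\}$, $B_{b+1}=\{u_b\}$, and $p_0=p_{b+1}=1$. We allow three kinds of arcs:

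- *path arcs*, from each node to the next one;
- *skip arcs* $u_{j-1}u_j$, for $1\le j\le b$;
- *return arcs*, from any node of $B_{j+1}$ to any node of $B_j$, for $0\le j\le b$.

Let $F$ be the face of $\mathfrak P^n$ on which all other arcs vanish and every nonempty proper prefix of the sequence is tight.

**Proposition 1.** *The face $F$ is affinely isomorphic to $\prod_{j=0}^b\mathfrak T(p_{j+1},p_j)$. At each of its points, the arcs of value greater than $1/2$ are exactly the path arcs.*

*Proof.* Let $x\in F$, and let $\varphi_j$ be the value of $u_{j-1}u_j$. Since the prefixes are tight, all path arcs between $u_{j-1}$ and $u_j$ have value $1-\varphi_j$. Hence every node of $B_j$ sends $\varphi_j$ and receives $\varphi_j$ on return arcs. The arcs entering the prefix that ends at $u_{j-1}$ are the return arcs leaving $B_j$, so $p_j\varphi_j=1$. Therefore the return arcs from $B_{j+1}$ to $B_j$ form a point of $\mathfrak T(p_{j+1},p_j)$. Path arcs have value at least $2/3$, and all other arcs have value at most $1/3$.

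Conversely, put $\varphi_j=1/p_j$ and choose any points of these transportation polytopes. The degree and prefix equations hold. It remains to check $x(\delta^-(S))\ge1$ for nonempty $S\not\ni u_0$.

If $S$ contains some $u_j$, this holds because the path and skip arcs carry a unit flow from $u_0$ to $u_j$. Otherwise, take $v\in S\cap B_j$ with $1\le j\le b$. The path from $u_{j-1}$ to $v$ enters $S$ and contributes $1-1/p_j$. The return arcs form an acyclic unit flow from $u_b\notin S$ to $u_0$, of which $1/p_j$ passes through $v$. They contribute at least the missing $1/p_j$. □

Blocks of equal size would give Birkhoff polytopes, which have too few vertices. We use instead the tree description of the vertices of $\mathfrak T(k,k+1)$, which goes back to Klee and Witzgall [15].

**Lemma 4.** *If $q=2p\pm1\ge3$, then $\mathfrak T(p,q)$ has at least $((p-1)!)^3$ vertices.*

*Proof.* Match the first $p$ columns to the rows in one of $p!$ ways, and put $1/q$ in the matched positions. The remaining columns must form a multiple of a point of $\mathfrak T(p,q-p)$. Here $\{p,q-p\}=\{k,k+1\}$ with $k\ge\max\{1,p-1\}$.

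Choose a tree on the $k+1$ indices of the longer side, and label its edges with the $k$ indices of the shorter side. There are $(k+1)^{k-1}k!\ge(k!)^2$ choices. For each tree edge $e$ and each end $v$ of $e$, put $a/(k(k+1))$ in position $(e,v)$, where $a$ is the number of tree nodes that $e$ separates from $v$. The entries of $e$ sum to $1/k$, and those of $v$ sum to $1/(k+1)$.

The resulting points of $\mathfrak T(p,q)$ are distinct. Their supports are forests, so they are vertices. □

## 3.2 Lower bounds

**Proposition 2.** $|\mathfrak X^n|\ge C^{-n}(n!)^3$.

*Proof.* Start from an odd number $q_0=P$. While $q_i>1$, let $q_{i+1}$ be whichever of $(q_i\pm1)/2$ is odd. Then $|q_i-P/2^i|<1$, and the sequence reaches $q_h=1$ with $h\le\log_2P$. Take
$$(p_0,\dots,p_{b+1})=(q_h,\dots,q_1,q_0,q_1,\dots,q_h).$$
The construction has $n'=3P+O(\log P)$ nodes. Choose $P$ so that $n-O(\log n)\le n'\le n$.

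By Proposition 1 and Lemma 4, each ordering of the $n'$ nodes gives at least $\prod_{i=1}^h((q_i-1)!)^6$ vertices. Different orderings give different vertices, because the path arcs can be read from the vertex.

We have $\sum_{i\ge1}q_i=P+O(\log P)$. Since $q_i\ge P/2^{i+1}$, we also have $\sum_{i\ge1}q_i\ln(P/q_i)=O(P)$. Therefore
$$\ln|\mathfrak X^n|\ge\ln|\mathfrak X^{n'}|\ge\ln(n'!)+6P\ln P-O(n)=3n\ln n-O(n).\qquad\square$$

The usual doubling of nodes transfers such bounds to the symmetric polytope.

**Lemma 5.** *Both $|\mathfrak X^{2n}_{\rm sym}|$ and $|\mathfrak X^{2n+1}_{\rm sym}|$ are at least $\frac12(2n-1)!!\,|\mathfrak X^n|$. The same holds when only half-integer vertices are counted on both sides.*

*Proof.* Choose a perfect matching on $2n$ nodes and name its edges $v^-v^+$. Consider the face on which these edges have value 1 and all edges $u^+v^+$ and $u^-v^-$ vanish. Identify $u^+v^-$ with the arc $uv$.

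If a cut separates the ends of a unit edge, moving one end across does not increase its value. If that move would empty a side, the cut is a degree cut and has value 2. So only cuts that split no matching edge matter, and the face is a copy of $\mathfrak P^n$.

The unit edges of a feasible point form disjoint paths or a tour, so they contain at most two perfect matchings. This proves the bound for $2n$ nodes. By the same observation on cuts, subdividing a unit edge with a new node turns distinct vertices into distinct vertices on $2n+1$ nodes. □

# 4 Vertex encoding

## 4.1 Encoding of supports and tight sets

By Lemma 1, the pair $(\mathcal L,E)$ determines a vertex. Describing $\mathcal L$ and $E$ separately would waste a factor of about $n!$. We avoid this loss by showing that, once $\mathcal L$ is known, the tree $T$ of Lemma 2 costs only $O(n)$ further bits.

Fix $\mathcal L$ and $T$ for every vertex $x$. For real $\alpha\ge1$, let $d_\alpha(x)$ be the number of pieces that contain an arc $e\notin T$ with $x_e\ge1/\alpha$.

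**Proposition 3.** *For either polytope, the number of vertices with $|E|=m$ and $d_\alpha(x)\ge d$ is at most*
$$C^n\,n^m\,(\alpha/n)^d .$$

*Proof.* Choose a set $D$ of $d$ arcs outside $T$ that have value at least $1/\alpha$ and lie in different pieces. We describe $(\mathcal L,E)$ in four steps.

*Step 1: the laminar family.* Order the children of each $S$ by a depth-first traversal of the tree $T\cap E_S$. Then $\mathcal L$ is an ordered rooted tree with fewer than $2n$ members and labeled leaves, which leaves at most $16^nn!$ possibilities.

For each piece, record the ordered tree that $T\cap E_S$ forms on the children, with the directions of its arcs. Record also whether the piece contains an arc of $D$, and which ordered pair of children that arc joins. There are at most $C^{q_S}$ possibilities per piece, hence $C^n$ in total by (1). For every arc of $T\cup D$, we now know the two children that contain its ends.

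*Step 2: the ends of the arcs of $T$.* Let $k_e=\lceil\log_2(1/x_e)\rceil$. Then $x_e\ge2^{-k_e}$ and $\sum_{e\in T}k_e\le4n$. Place a token of type $k_e$ on each end of $e$. Record $k_e$ for each tree arc, and record the list of token types on each node. These data are $O(n)$ nonnegative integers with sum $O(n)$, so there are at most $C^n$ possibilities.

Now process the pieces from the bottom of $\mathcal L$ upwards. For each tree arc $e$ of the current piece and each of the two children $A$ that it joins, identify and remove the token of $e$ in $A$.

All tree arcs inside $A$ have already been processed, so the tokens remaining in $A$ belong to distinct arcs of $\delta(A)$. Since $x(\delta(A))=2$, at most $2^{k_e+1}$ of them have type $k_e$. The total number of choices is at most $\prod_{e\in T}4^{k_e+1}\le4^{5n}$.

*Step 3: the ends of the arcs of $D$.* As in heavy-path decompositions [18], call a member of $\mathcal L$ *light* if it has at most half the size of its parent. Light sets with sizes in $[2^j,2^{j+1})$ are pairwise disjoint. The product of the sizes of all light sets is therefore at most
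$$\prod_{j\ge0}2^{(j+1)n/2^j}=16^n .$$
Each arc of $D$ has an end in a light child, and different arcs use different children. Naming one such end for every arc costs a factor $C^n$.

Place a new token on each of the other ends, and record the number of tokens on each node, at a cost of at most $4^n$. Identify these tokens from the bottom upwards, as in Step 2. The tokens remaining in a child $A$ belong to arcs of $D\cap\delta(A)$, so there are at most $2\alpha$ of them. This costs at most $(2\alpha)^d$.

*Step 4: the remaining arcs.* There are $f=m-(n-2)-d$ of them, and they can be chosen in at most $n^{2f}/f!\le e^nn^f$ ways.

The product of these bounds is at most $C^n\,n!\,\alpha^d\,n^{m-n+2-d}$, which proves the claim. □

## 4.2 Number and typical shape of the vertices

**Theorem 1** (Number of vertices)**.**
$$C^{-n}(n!)^3\le|\mathfrak X^n|\le C^n(n!)^3,\qquad C^{-n}(n!)^2\le|\mathfrak X^n_{\rm sym}|\le C^n(n!)^2 .$$

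*Proof.* The lower bounds follow from Proposition 2 and Lemma 5. For the upper bounds, apply Proposition 3 with $d=0$. By Lemma 2, it suffices to sum over $m\le3n$ and over $m\le2n$, respectively. □

**Theorem 2** (Bounded denominators)**.** *For every $\alpha\ge1$, the number of vertices with denominator at most $\alpha$ is at most $(C\alpha)^n(n!)^2$ for $\mathfrak P^n$, and at most $(C\alpha)^n(n!)^{3/2}$ for $\mathfrak P^n_{\rm sym}$. For $\alpha\ge2$ these numbers are at least $C^{-n}(n!)^2$ and $C^{-n}(n!)^{3/2}$.*

*Proof.* Every nonzero component of such a vertex is at least $1/\alpha$, so $d_\alpha(x)=t'$. For given $m$ and $t'$, Proposition 3 allows at most $C^nn^{m-t'}\alpha^n$ vertices. By Lemma 2, $m-t'$ is at most $2n$ or $3n/2$, respectively. Summing over $m$ and $t'$ gives the upper bounds. The lower bounds follow from Theorem 4 below and Lemma 5. □

**Theorem 3** (Typical vertex)**.** *Let $\mu=3$ in the asymmetric case and $\mu=2$ in the symmetric case. There is a constant $K$ such that all but an $e^{-n}$ fraction of the vertices $x$ have the following properties.*

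*i. The support of $x$ has at least $\mu n-O(n/\log n)$ arcs.*

*ii. At least $n/4$ nonzero components of $x$ are smaller than $K/n$. In particular, the denominator of $x$ exceeds $n/K$.*

*iii. Some tour $H$ satisfies $\|x-\chi^H\|_1=O(n/\log n)$.*

*Proof.* By Theorem 1 and Proposition 3, the fraction of vertices with $|E|=m$ and $d_\alpha(x)\ge d$ is at most $C^nn^{m-\mu n}(\alpha/n)^d$. Apply this with $d=0$, with $\alpha=\sqrt n$, and with $\alpha=n/K$ for a large constant $K$. Outside a fraction $e^{-n}$ of the vertices,
$$m\ge\mu n-O(n/\log n),\qquad d_{\sqrt n}(x)=O(n/\log n),\qquad d_{n/K}(x)\le n/8 .$$
The first inequality is (i). Together with Lemma 2, it gives $t\ge n-O(n/\log n)$ and $t'\ge n/2-o(n)$. Every rich piece contains an arc outside $T$, so the third inequality gives (ii).

For (iii), every piece satisfies
$$\sum_{e\in T\cap E_S}(1-x_e)=x(E_S\setminus T)\le q_S-1 .$$
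By (1), the pieces counted by $d_{\sqrt n}(x)$ contribute at most $d_{\sqrt n}(x)+(n-2-t)$ in total. The other pieces contribute at most $|E|/\sqrt n$. Hence $\sum_{e\in T}(1-x_e)=O(n/\log n)$.

It follows that $n-O(n/\log n)$ arcs of $T$ have value greater than $2/3$. By the degree equations and the acyclicity of $T$, they form node-disjoint paths, which are directed in the asymmetric case. Complete them to a tour $H$. The components of $x$ and of $\chi^H$ both sum to $n$, so
$$\|x-\chi^H\|_1=2\sum_{e\in H}(1-x_e)=O(n/\log n).\qquad\square$$

# 5 Half-integer vertices

## 5.1 Asymptotic enumeration

Define rational numbers $b_m$ by the identity of formal power series
$$\sum_{m\ge0}b_my^m=\Bigg(\sum_{m\ge0}\frac{(4m-1)!!}{2^m\,m!}\,y^m\Bigg)\Bigg(\sum_{m\ge0}\frac{(2m)!}{m!}\,y^m\Bigg)^{-1/2},\tag{2}$$
where $(-1)!!=1$. Thus $b_1=\frac12$, $b_2=\frac{57}8$, and $b_3=\frac{2435}{16}$. Put
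$$\kappa=e^{-4}\sum_{m\ge1}\frac{b_m}{(2m-1)!}\approx0.0815 .$$

**Theorem 4** (Number of half-integer vertices)**.** *The polytope $\mathfrak P^n$ has $(\kappa+o(1))\,n!\,(n-1)!$ pure half-integer vertices, which form $(\kappa+o(1))(n-1)!$ isomorphism classes. Moreover, $|\mathfrak X^n_2|=(e\kappa+o(1))\,n!\,(n-1)!$.*

The proof needs two lemmas, both proved in Appendix A. Call $G\in\mathcal D_n$ *expanding* if at least $\frac1{100}\min\{|S|,n-|S|\}$ arcs leave every set $S$.

**Lemma 6.** *All but $o(n!\,(n-1)!)$ digraphs in $\mathcal D_n$ are plain and expanding. Moreover, $\sum_{G\in\mathcal D_n}(|\mathrm{Aut}\,G|-1)=o(n!\,(n-1)!)$.*

Let $\Gamma$ be a simple 2-regular bipartite graph on $V\cup V'$, and let $\pi\colon V'\to V$ be a uniformly random bijection. Let $G(\Gamma,\pi)$ be the digraph with an arc from $u$ to $\pi(b)$ for each edge $ub$. The probability that it is locked depends only on the half-lengths $\ell=(\ell_1,\dots,\ell_k)$ of the cycles of $\Gamma$. We denote it by $p_n(\ell)$.

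For a probability vector $u=(u_1,\dots,u_k)$, draw a Poisson number, with mean 2, of independent equations $z_I=\pm z_J$. Here $I$ and $J$ are independent with law $u$, and the sign is fair. Let $P_k(u)$ be the probability that these equations force $z=0$.

**Lemma 7.** *We have $p_n(\ell)\le k!\,(4e^2)^k\prod_i(\ell_i/n)$. If $k$ is fixed and $\ell/n\to u>0$, then $p_n(\ell)\to e^{-2}P_k(u)$.*

*Proof of Theorem 4.* Let $N_n$ be the number of pure half-integer vertices and $M_n$ the number of locked digraphs. By Lemmas 3 and 6, $N_n=M_n+o(n!\,(n-1)!)$.

For each $\pi$, the map $\Gamma\mapsto G(\Gamma,\pi)$ is a bijection onto $\mathcal D_n$. So $M_n$ is the sum of $p_n(\ell)$ over all $\Gamma$. There are $(n!)^2/\prod_i(2\ell_i)$ graphs $\Gamma$ with numbered cycles of half-lengths $\ell_1,\dots,\ell_k$. Therefore
$$\frac{M_n}{n!\,(n-1)!}=\sum_{k\ge1}\frac1{2^kk!}\cdot\frac1{n^{k-1}}\sum_{\substack{\ell_1+\dots+\ell_k=n\\ \ell_i\ge2}}\frac{p_n(\ell)}{\prod_i(\ell_i/n)} .\tag{3}$$
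By Lemma 7, the inner summands are bounded for each $k$, and the $k$th term is at most $(2e^2)^k/(k-1)!$. By dominated convergence, (3) tends to
$$e^{-2}\sum_{k\ge1}\frac1{2^kk!}\int\frac{P_k(u)}{u_1\cdots u_k}\,du_1\cdots du_{k-1},\tag{4}$$
where the integral is over the probability simplex.

To evaluate (4), condition on the number $m$ of equations and on the map $\phi\colon\{1,\dots,2m\}\to\{1,\dots,k\}$ that lists their indices. Only surjective maps can force $z=0$. If the fibers of $\phi$ have sizes $d_1,\dots,d_k$, then
$$\int\prod_iu_i^{d_i-1}\,du=\frac{\prod_i(d_i-1)!}{(2m-1)!}.$$
The numerator counts the permutations of $\{1,\dots,2m\}$ whose cycles are these fibers, and the factor $1/k!$ removes the numbering of the fibers. So (4) equals
$$e^{-4}\sum_{m\ge1}\frac1{(2m-1)!}\cdot\frac1{m!}\sum_{\sigma\in S_{2m}}2^{\,m-\mathrm{cyc}(\sigma)}\rho(\sigma).\tag{5}$$
Here each cycle of $\sigma$ is an unknown, the $j$th equation links the cycles containing $2j-1$ and $2j$, and $\rho(\sigma)$ is the probability that random signs force $z=0$.

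A connected system with $v$ unknowns and $a$ equations has a nonzero solution with probability $2^{v-1-a}$. Indeed, the signs on a spanning tree are free, and they determine all the other signs. Hence the weight of $\sigma$ in (5) is the product, over its connected systems, of
$$2^{a-v}\big(1-2^{v-1-a}\big)=2^{a-v}-\tfrac12 .$$
Apply the exponential formula, with the $m$ equations as labeled objects. The component weight $2^{a-v}$ gives the first series in (2), because $\sum_{\sigma\in S_{2m}}2^{-\mathrm{cyc}(\sigma)}=(4m-1)!!/4^m$. The component weight 1 gives $\sum_m(2m)!\,y^m/m!$. The logarithm of the generating function is linear in the component weight, so the weight $2^{a-v}-\frac12$ gives (2). Thus (5) equals $\kappa$.

The number of isomorphism classes is $\frac1{n!}\sum|\mathrm{Aut}\,G|$, summed over the supports of the pure half-integer vertices. By Lemma 6, it is $(\kappa+o(1))(n-1)!$.

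Finally, a half-integer vertex other than a tour corresponds, by contracting its unit arcs, to a partition of $V$ into $j$ directed paths and a pure half-integer vertex on these paths. There are $\frac{n!}{j!}\binom{n-1}{j-1}$ such partitions, so
$$|\mathfrak X^n_2|=(n-1)!+n!\,(n-1)!\sum_{j\le n}\frac{N_j}{j!\,(j-1)!}\cdot\frac1{(n-j)!}.\tag{6}$$
The last sum tends to $e\kappa$. □

## 5.2 Integrality gap of a typical half-integer vertex

**Theorem 5** (Typical gap)**.** *For all but a fraction $o(1)$ of the vertices $x\in\mathfrak X^n_2$, every metric cost vector $c$ satisfies*
$$\mathrm{ATSP}(c)\le\Big(1+\frac C{\log n}\Big)\,c\cdot x .$$
*The same holds among the pure half-integer vertices, and among their isomorphism classes.*

In the spirit of Karp's patching method [14], we join the components of a subgraph that is almost a cycle cover. The first lemma bounds the cost of joining them. Write $c(G)$ for the total cost of the arcs of $G$, and put $c_{ww}=0$.

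**Lemma 8.** *Let $G\in\mathcal D_n$ be loopless and expanding, and let $c$ be metric. There is a node $w$ such that, for every $\nu\colon V\to[0,\beta]$ with $\sum_v\nu(v)\le K$, both $\sum_v\nu(v)c_{vw}$ and $\sum_v\nu(v)c_{wv}$ are $O(\beta+K/\sqrt n)\,c(G)$.*

*Proof.* Let $g=\lceil\sqrt n\rceil$. In an Euler tour of $G$, choose $4g$ consecutive arcs of total cost at most $2g\,c(G)/n$, and let $w$ be their middle node. Put $f(v)=c_{vw}$, and let $\theta$ be a median of $f$. Applying expansion to the level sets of $f$ gives
$$\sum_v|f(v)-\theta|\le100\int_0^\infty\big|\delta^+_G(\{f>s\})\big|\,ds=100\sum_{uv\in G}\max\{f(u)-f(v),0\}\le100\,c(G).$$
The first $2g$ chosen arcs have at least $g$ distinct tails, and each tail has $f\le2g\,c(G)/n$. Therefore
$$\theta\le\frac{2g}n\,c(G)+\frac{100}g\,c(G)=O\big(c(G)/\sqrt n\big).$$
Now $\sum_v\nu(v)f(v)\le K\theta+100\beta\,c(G)$. The bound for $c_{wv}$ follows in the same way, using entering arcs and the last $2g$ chosen arcs. □

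Put $R=\lceil n^{1/4}\rceil$ and $\lambda=\lfloor(\ln n)/100\rfloor$. A directed cycle is *short* if it has at most $\lambda$ arcs.

**Definition 2** (Selection)**.** Delete $R$ edges from each cycle of $\Gamma(G)$, and call the remaining paths *segments*. A *selection* keeps, in each segment, the edges of one of the two circuits.

A selection is a matching of $\Gamma(G)$. In $G$ it partitions the nodes into directed cycles and paths, where a path may be a single node. We call these its *components*. The next lemma is proved in Appendix A.

**Lemma 9.** *Fix $\varepsilon>0$. Among the digraphs in $\mathcal D_n$ with $\ell_i\ge\varepsilon n$ for all $i$, all but $o(n!\,(n-1)!)$ have the following properties.*

*i. Every selection has at most $2n^{1/3}$ components.*

*ii. The short cycles are node-disjoint, and any two distinct arcs on short cycles are at distance greater than $2n/R$ in $\Gamma(G)$.*

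*Proof of Theorem 5.* Consider pure vertices first, and fix $\varepsilon>0$. For $k\ge2$, at most $k\varepsilon n^{k-1}/(k-2)!$ of the tuples in (3) have some $\ell_i<\varepsilon n$. By Lemma 7, their total contribution to (3) is $O(\varepsilon)$. So, outside a fraction $O(\varepsilon)+o(1)$ of the pure vertices, the support $G$ is expanding, has all $\ell_i\ge\varepsilon n$, and has both properties of Lemma 9. Fix such a support and a metric $c$.

From each cycle of $\Gamma(G)$, delete $R$ edges spaced as evenly as possible, rotated by a uniformly random offset. Each edge is deleted with probability at most $R/(2\varepsilon n)$. Each segment has at most $2n/R$ edges, so it contains at most one arc that lies on a short cycle.

We can therefore choose a selection that keeps one arc and drops another in every short cycle that has no deleted arc. Let $M$ be this selection or the one that makes the opposite choice in every segment, each with probability $1/2$. Then $M$ contains no short cycle, and
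$$\mathbb E\,c(M)\le\tfrac12c(G)=c\cdot x .$$

Give each path of $M$ its first node as entry and its last node as exit. Give each cycle of $M$ one uniformly random node as both entry and exit. A node can end a path only if one of its two outgoing arcs was deleted. Thus each node is an exit with probability at most $R/(\varepsilon n)+1/\lambda\le2/\lambda$, and these probabilities sum to at most $2n^{1/3}$. The same bounds hold for entries.

Let $w$ be the node of Lemma 8. For each component in turn, go from $w$ to its entry, traverse the component, and return from its exit to $w$. This closed walk visits every node, and its expected cost is at most
$$c\cdot x+O\big(1/\lambda+n^{-1/6}\big)\,c(G)\le(1+C/\log n)\,c\cdot x .$$
Shortcutting gives a tour. The constant $C$ does not depend on $\varepsilon$, so letting $\varepsilon\to0$ proves the claim for pure vertices. Lemma 6 transfers it to their isomorphism classes.

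By (6), a uniformly random vertex of $\mathfrak X^n_2$ contracts to a pure vertex on $j\ge n/2$ nodes with probability tending to 1. Given the unit paths, that pure vertex is uniformly distributed. For unit paths $Q$ and $Q'$, let $c'_{QQ'}$ be the cost of going from the end of $Q$ to the start of $Q'$ and then traversing $Q'$. These costs are metric, the contracted vertex has cost $c\cdot x$, and tours lift at equal cost. This proves the claim for $\mathfrak X^n_2$. □

## 5.3 Comparison with computational results

Table 1 compares Theorem 4 with the enumeration of [19]. At $n=12$, the observed ratio is about 6% below its limit. No proof in this paper uses these data.

Table 1: Non-isomorphic pure half-integer vertices, as counted in [19], and their ratio to $(n-1)!$.

| $n$ | 7 | 8 | 9 | 10 | 11 | 12 | limit |
|---|---|---|---|---|---|---|---|
| classes | 52 | 365 | 2 931 | 26 906 | 274 134 | 3 059 487 | |
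| ratio | 0.0722 | 0.0724 | 0.0727 | 0.0741 | 0.0755 | 0.0766 | $\kappa\approx0.0815$ |

# 6 Conclusions and future work

We have determined the number of vertices of both subtour elimination polytopes up to exponential factors, and the number of half-integer ATSP vertices asymptotically. Averages of $k$-tuples of cycle covers reach only a vanishing fraction of the ATSP vertices unless $k$ grows at least linearly in $n$. A complete list of the pure half-integer vertices has about $0.0815\,(n-1)!$ entries even after perfect isomorphism filtering, and almost all of them have a gap close to 1. Exact computations for much larger $n$ will therefore need rules that discard most vertices without generating them.

It remains open whether $(|\mathfrak X^n|/(n!)^3)^{1/n}$ converges, and whether the gap of a uniformly random vertex of $\mathfrak P^n$ tends to 1. Our results also do not decide whether the largest gap is always attained at a half-integer vertex.

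# Appendix A Omitted Proofs

We repeatedly use the bound $(N-j)!/N!\le(e/N)^j$ for $0\le j\le N$. The proof of Lemma 6 adapts the configuration-model arguments of Bollobás [2, 3].

*Proof of Lemma 6.* Give each node two out-slots and two in-slots, and let $\tau$ be a uniformly random bijection from out-slots to in-slots. Each $G\in\mathcal D_n$ arises from exactly $4^n$ bijections, and $(2n)!/4^n=O(\sqrt n\;n!\,(n-1)!)$. It therefore suffices to bound the relevant probabilities and expectations by $o(n^{-1/2})$.

*Small cuts.* Equally many arcs enter and leave any set, so we only consider sets of size $s\le n/2$. The expected number of sets of size $s$ left by exactly $j$ arcs is
$$\binom ns\binom{2s}j\binom{2n-2s}j\Big/\binom{2n}{2s}\le\binom{2s}j\binom{2n}j\Big/\binom ns .$$
Summing over $j\le2$ and $3\le s\le n/2$ gives $\sum_sO(s^2n^2)/\binom ns=O(1/n)$. This bounds the probability of not being plain.

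For $h=1/100$, summing over $j\le hs$ gives at most
$$\Big[(2e/h)^{2h}(s/n)^{1-h}\Big]^s\le\Big[1.2\,(s/n)^{0.99}\Big]^s .$$
The last bracket is less than $0.61$. Splitting the range at $s=\sqrt n$ shows that the sum over $s\ge1$ is $O(n^{-0.99})$. This bounds the probability of not being expanding.

*Automorphisms.* Suppose that $\tau$ represents $G\in\mathcal D_n$, and that $g\ne\mathrm{id}$ is an automorphism of $G$. Then $g$ induces permutations $g^+$ of the out-slots and $g^-$ of the in-slots, with $\tau g^+=g^-\tau$.

Let $g$ move $s\ge2$ nodes, in $b\le s/2$ cycles, and let $g^+$ exchange the two slots at exactly $a$ fixed nodes. The permutations $g^+$ and $g^-$ have equally many fixed slots, so the same number $a$ applies to $g^-$. The two out-neighbors of each of these $a$ nodes are distinct and are exchanged by $g$. Counting the arcs that enter moved nodes gives $a\le s$.

There are at most $(2n)^s/b!$ choices for $g$, and then at most $4^s\binom na^2$ choices for $(g^+,g^-)$. The bijection $\tau$ is determined by its restriction to the $2n-2s-2a$ fixed slots and by the image of one slot from each other cycle of $g^+$. There are at most $2b+a$ such cycles, with at most $4s$ possible images each. After dividing by $(2n)!$, the contribution of $(s,a,b)$ is at most
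$$\frac{(2n)^s}{b!}\,4^s\,\frac{n^{2a}}{(a!)^2}\,(4s)^{2b+a}\Big(\frac e{2n}\Big)^{2s+2a}\le\Big(\frac{C\sqrt s}n\Big)^s .$$
Here we used $(4s)^b/b!\le e^{4s}$, $(4s)^a/a!\le e^{4s}$, and $b\le s/2$. The sum over $a$, $b$, and $s\ge2$ is $O(n^{-2})$. □

*Proof of Lemma 7.* In a locked digraph, each cycle of $\Gamma$ contains an edge that lies on a 2-cycle. Mark one such edge in each cycle, in at most $\prod_i2\ell_i$ ways. Specify which marked edges lie on a common 2-cycle, in at most $k!$ ways.

If there are $j$ such pairs, the partners of the other marked edges can be chosen in at most $(2n)^{k-2j}$ ways. The resulting $k-j$ node-disjoint 2-cycles prescribe $2(k-j)$ values of $\pi$. The first claim follows because
$$(2n)^{k-2j}(e/n)^{2(k-j)}\le(2e^2/n)^k .$$

For the limit we use the method of moments. A loop arises from an edge $ub$ with $\pi(b)=u$. A 2-cycle arises from disjoint edges $ub$ and $u'b'$ with $\pi(b)=u'$ and $\pi(b')=u$.

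Consider a tuple, of fixed length, of distinct potential loops and 2-cycles that can occur together and cover $v$ nodes. It occurs with probability $(1+o(1))n^{-v}$, and its edges cover $v$ points on each side of $\Gamma$. Unless its members are node-disjoint, these edges form fewer than $v$ connected subgraphs of $\Gamma$, and there are only $O(n^{v-1})$ such tuples.

Thus intersecting 2-cycles have probability $O(1/n)$, and only node-disjoint tuples contribute to the limits of the joint factorial moments. The following counts therefore converge to independent Poisson variables:

- loops, with mean 2;
- 2-cycles with one arc in each of two given distinct circuits, lying in cycles $i$ and $j$, with mean $u_iu_j$;
- 2-cycles with both arcs in a given circuit of cycle $i$, with mean $u_i^2/2$.

The equations of these 2-cycles have the distribution that defines $P_k(u)$. The absence of loops contributes the factor $e^{-2}$. □

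*Proof of Lemma 9.* Here $k\le1/\varepsilon$. Formula (3), with $p_n$ replaced by 1, shows that there are $O_\varepsilon(n!\,(n-1)!)$ graphs $\Gamma$ with all $\ell_i\ge\varepsilon n$. It suffices to show, uniformly in such $\Gamma$, that $G(\Gamma,\pi)$ has both properties with probability $1-o(1)$.

(i) There are at most $(4n)^{kR}$ selections, and each has at most $kR$ paths. Extend a given selection to a perfect matching between $V$ and $V'$, independently of $\pi$. Composing with $\pi$ gives a uniformly random permutation $\sigma$, whose cycles include those of the selection.

Since $\mathbb E\,2^{\mathrm{cyc}(\sigma)}=n+1$, the probability of more than $n^{1/3}$ cycles is at most $(n+1)2^{-n^{1/3}}$. As $kR\log n=o(n^{1/3})$, a union bound proves (i).

(ii) If two short cycles meet, then $G$ contains a short cycle together with a directed ear, that is, a further path or cycle that meets it only at its ends. This subgraph has $v\le2\lambda$ nodes and $v+1$ arcs, and it prescribes $v$ values of $\pi$.

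Its edges in $\Gamma$ can be chosen in $\lambda^{O(1)}(2n)^{v-1}$ ways. Indeed, if the ear has at least two arcs, its first and last edges are adjacent in $\Gamma$ to edges of the cycle. If it has one arc, that edge joins two edges of the cycle, so one of the three edges determines the other two up to $O(1)$ choices. The total probability is at most $\lambda^{O(1)}(2e)^{2\lambda}/n$.

Now consider one short cycle, or two disjoint ones, with $v\le2\lambda$ arcs in total, two of which are within distance $2n/R$ in $\Gamma$. The edges can be chosen in $\lambda^{O(1)}(2n)^v/R$ ways, and they prescribe $v$ values of $\pi$. The total probability is at most $\lambda^{O(1)}(2e)^{2\lambda}/R$. Both bounds tend to zero, because $(2e)^{2\lambda}\le n^{0.04}$. □

# References

[1] G. Benoit and S. Boyd. Finding the exact integrality gap for small traveling salesman problems. *Mathematics of Operations Research* 33 (2008).

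[2] B. Bollobás. The asymptotic number of unlabelled regular graphs. *Journal of the London Mathematical Society* 26 (1982).

[3] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9 (1988).

[4] S. Boyd and P. Elliott-Magwood. Computing the integrality gap of the asymmetric travelling salesman problem. *Electronic Notes in Discrete Mathematics* 19 (2005).

[5] S. Boyd and P. Elliott-Magwood. Structure of the extreme points of the subtour elimination polytope of the STSP. *RIMS Kôkyûroku Bessatsu* B23 (2010).

[6] S. Boyd and W. R. Pulleyblank. Optimizing over the subtour polytope of the travelling salesman problem. *Mathematical Programming* 49 (1991).

[7] M. Charikar, M. X. Goemans, and H. Karloff. On the integrality ratio for the asymmetric traveling salesman problem. *Mathematics of Operations Research* 31 (2006).

[8] G. Cornuéjols, J. Fonlupt, and D. Naddef. The traveling salesman problem on a graph and some related integer polyhedra. *Mathematical Programming* 33 (1985).

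[9] G. Dantzig, R. Fulkerson, and S. Johnson. Solution of a large-scale traveling-salesman problem. *Operations Research* 2 (1954).

[10] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming* 1 (1971).

[11] P. Elliott-Magwood. *The Integrality Gap of the Asymmetric Travelling Salesman Problem*. PhD thesis, University of Ottawa, 2008.

[12] M. X. Goemans. Minimum bounded degree spanning trees. *Proceedings of FOCS*, 2006.

[13] M. Hajiaghayi and C. Yun. A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498, 2026.

[14] R. M. Karp. A patching algorithm for the nonsymmetric traveling-salesman problem. *SIAM Journal on Computing* 8 (1979).

[15] V. Klee and C. Witzgall. Facets and vertices of transportation polytopes. In *Mathematics of the Decision Sciences, Part 1*, AMS, 1968.

[16] N. Linial, Z. Luria, and M. Trakhtman. More vertices of the tristochastic polytope. arXiv:2604.09290, 2026.

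[17] D. Pritchard. $k$-edge-connectivity: approximation and LP relaxation. arXiv:1004.1917, 2010.

[18] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26 (1983).

[19] A. Sosso, A. M. Bernardelli, and S. Gualandi. The cloven traveling salesman: cycle covers and the integrality gap of small ATSP instances. arXiv:2511.05045, 2025.

[20] O. Svensson, J. Tarnawski, and L. A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM* 67 (2020).
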